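# A Short Proof of the Saban–Weintraub Theorem on Linear Pricing in Assortment Procurement

Claude

*Autonomous unpublished manuscript*

We consider a procurement agency that posts unit prices for differentiated products and lets consumers choose among them. Total demand is fixed, and suppliers have independent, finitely supported costs with strictly increasing virtual costs. The main theorem of Saban and Weintraub (2021) states that, under affine demand and a condition they call RIOM, the agency does as well as a planner who dictates quantities and transfers. We give a short, self-contained proof. Optimal prices are virtual costs plus a common markup, and the markup exists because a quadratic with three roots is zero. The same argument gives their theorem for Hotelling demand under weaker hypotheses. For affine demand without RIOM, we show that three cost types per supplier suffice for the two optimal values to agree as suprema, although linear prices need not attain the supremum.

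## 1 Introduction

In a framework agreement, a public agency publishes a catalog of products and prices, and schools, hospitals and other buyers order from it. Each price has two jobs: it steers buyers among the products, and it rewards a supplier for revealing its cost. One might expect a loss relative to a planner who can set quantities and payments separately.

Saban and Weintraub (2021), henceforth SW, give conditions under which there is no loss. They work with fixed total demand, independent finite cost distributions with strictly increasing virtual costs, interim incentive and participation constraints, and unrestricted real prices. We keep these assumptions throughout. Their main theorem, Theorem G.1, covers affine demand in a *relaxation-is-optimal market* (RIOM). Roughly, RIOM requires a box of cost profiles, with at least three types per supplier, on which everyone sells. Higher types that ever sell must be reachable from the box by changing one active supplier's cost at a time. Their Theorems 4.1 and 4.2 are presented as special cases. (Numbers of SW's results refer to their manuscript and its electronic companion.)

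The objective of this paper is a simpler proof of the main theorem, including the existence of optimal prices. The proof has three parts.

First, we add the same markup to every virtual cost. This leaves demand unchanged, so the demand constraints disappear. The markup can deliver the required payments whenever certain functions are linearly independent.

Second, we show that a linear dependence among these functions, restricted to the box, is a quadratic polynomial identity. It therefore holds everywhere, and evaluating it where one supplier has the whole market shows that it is trivial on the box.

Third, we extend this conclusion to the remaining types, using the fact that a zero sum cannot have exactly one nonzero term.

For Hotelling demand, a minimal-counterexample argument replaces the third part and gives SW's Theorem 4.1 under weaker hypotheses. Their Theorem 4.2 needs a distinction. We prove its stated equality of optimal values, read as suprema, in full. We also prove attainment in the case their derivation covers, and show by example that attainment can fail under the stated hypotheses alone.

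**Related literature.** The closest work is SW, and theirs is the only earlier proof we know. We take several ideas from it: the use of the fact that only price differences matter, the dependence relation (2) below (their Eq. (29)), differencing that relation in two suppliers' costs, and spreading zeros outward from a box. Steps 2 and 3 of our main proof are essentially their Step 1.b.

The simplification lies in the rest. We need no closed form for demand (their Lemma G.2), no M-matrices or Schur complements (Lemma G.3), and no symmetry or rank computation (Lemma G.4). There are no multipliers for demand constraints (Lemma G.7 and Step 2) and no case analysis on the box (Step 1.a). For Hotelling demand we construct no paths (Lemma G.5). No result of SW is used in our proofs.

The centralized benchmark is Myerson's (1981) argument in the discrete form given by Vohra (2011); we include it for completeness. Solving for transfers under a linear independence condition is familiar from Crémer and McLean (1988), and Deb and Pai (2017) ask a related question about which outcomes survive a restriction on the auction format. The fact we use about polynomials on a grid is classical (see Alon 1999, Lemma 2.1). Essaidi et al. (2020) and Choi et al. (2023) study assortments in which suppliers set their own prices, which is a different problem.

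## 2 Model

**Suppliers.** The suppliers are $N=\{1,\dots,n\}$ with $n\ge2$. (With one supplier, posting its highest cost is optimal.) Supplier $i$ privately knows its unit cost, or type, $\theta_i\in\Theta_i=\{\theta_i^1<\dots<\theta_i^{m_i}\}$. Types are independent, with probabilities $f_i>0$ and distribution functions $F_i$. Write $\Theta=\prod_i\Theta_i$. The virtual costs are $v_i(\theta_i^1)=\theta_i^1$ and

$$v_i(\theta_i^k)=\theta_i^k+\frac{F_i(\theta_i^{k-1})}{f_i(\theta_i^k)}\,(\theta_i^k-\theta_i^{k-1})\qquad(k\ge2).$$

Each $v_i$ is assumed strictly increasing, and $v(\theta)=(v_i(\theta_i))_{i\in N}$.

**Consumers.** Let $H=\{x\in\mathbb R^n:\mathbf 1'x=1\}$. Market shares lie in $\mathcal X=\{x\in H:x\ge0\}$. Consumer surplus at prices $p$ is $GCS(x)-p'x$, where $GCS$ is gross consumer surplus. Let $d(p)$ be demand when all products are listed.

Call $L:\mathbb R^n\to H$ a *share map* if it is affine, is onto $H$, and satisfies $L(p+s\mathbf 1)=L(p)$ for all $p$ and all real $s$. The main theorem uses only the following properties of demand.

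**Assumption 2.1 (Demand).**

1. *$d(p)$ maximizes $GCS(x)-p'x$ over $\mathcal X$, and $d(p+s\mathbf 1)=d(p)$ for all real $s$.*
2. *There is a share map $L$ such that $d(p)=L(p)$ whenever all coordinates of $d(p)$ are positive.*

Both of SW's main demand models have these properties.

**Example 2.1 (Affine demand).** Let $GCS(x)=c'x-\frac12x'Dx$ with $D$ symmetric and positive definite. (SW impose further conditions on $D^{-1}$, which we do not need.) Let $d(p)$ and $L(p)$ be the unique maximizers of consumer surplus over $\mathcal X$ and $H$, respectively. A common price shift changes neither. The point $L(p)$ is the unique $x\in H$ with $c-Dx-p\in\mathbb R\mathbf 1$. Hence $L$ is affine, and it is onto because $L(c-Dx)=x$ for $x\in H$. A positive $d(p)$ is a local, hence global, maximizer on $H$, so it equals $L(p)$.

**Example 2.2 (Hotelling demand).** Suppliers are located at $0\le\ell_1<\dots<\ell_n\le1$, and consumers are uniform on $[0,1]$. The consumer at $z$ minimizes $p_i+\delta|z-\ell_i|$, where $\delta>0$. Ties go to the nearer supplier, as in SW's demand formulas. Here $-GCS(x)$ is the least transportation cost of an assignment with shares $x$, so the first property holds.

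A consumer who moves toward $\ell_i$ approaches $i$ at least as fast as she approaches any rival. Hence the customers of a supplier $i$ with positive demand form an interval of positive length containing $\ell_i$. If all demands are positive, the intervals of $i$ and $i+1$ meet at the indifference point

$$z_i=\frac{\ell_i+\ell_{i+1}}2+\frac{p_{i+1}-p_i}{2\delta}.$$

Set $L_i(p)=z_i-z_{i-1}$, with $z_0=0$ and $z_n=1$. This is a share map, because price differences can place $z_1,\dots,z_{n-1}$ anywhere in $\mathbb R$.

**Auctioneer.** A mechanism consists of an allocation rule $x:\Theta\to\mathcal X$ and transfers $t:\Theta\to\mathbb R^n$. Let $X_i(\tau)$ and $T_i(\tau)$ be the expectations of $x_i$ and $t_i$ given $\theta_i=\tau$. The mechanism is *feasible* if

$$T_i(\tau)-\tau X_i(\tau)\ \ge\ \max\{0,\ T_i(\sigma)-\tau X_i(\sigma)\}\qquad\text{for all } i \text{ and all }\tau,\sigma\in\Theta_i.$$

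Its *value* is $\mathbb E[GCS(x)-\sum_it_i]$. We call $x$ *monotone* if every $X_i$ is nonincreasing.

## 3 Centralized Procurement

Problem *Cent* maximizes the value over all feasible mechanisms. We write $OPT$ for the supremum in a problem, and define the virtual surplus

$$W(x)=\mathbb E\big[GCS(x(\theta))-v(\theta)'x(\theta)\big].$$

**Proposition 3.1.** *Suppose Assumption 2.1 holds.*

*(a) A feasible mechanism $(x,t)$ has value at most $W(x)$, with equality if and only if*

$$T_i(\theta_i^k)=\theta_i^kX_i(\theta_i^k)+\sum_{l>k}(\theta_i^l-\theta_i^{l-1})X_i(\theta_i^l)\qquad\text{for all }i,k.\tag{1}$$

*(b) If $x$ is monotone and (1) holds, then $(x,t)$ is feasible.*

*(c) Let $x^\star(\theta)=d(v(\theta))$. Then $x_i^\star(\theta)$ is nonincreasing in $\theta_i$, and $OPT(Cent)=W(x^\star)$.*

All proofs are in the Appendix. A supplier is *active* at $\theta$ if it belongs to $Q(\theta)=\{i:x_i^\star(\theta)>0\}$.

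## 4 Decentralized Procurement

In problem *DecLin*, the auctioneer chooses an assortment and prices $p(\theta)\in\mathbb R^n$ at each profile. The allocation is the resulting demand, the transfers are $t_i=p_ix_i$, and the mechanism must be feasible. Thus $OPT(DecLin)\le OPT(Cent)$. Our mechanisms list every product. In both examples, delisting those with zero demand changes nothing.

### 4.1 Linear Pricing with a Common Markup

**Definition 4.1.** Given an allocation rule $x$, a type $\tau\in\Theta_i$ is *live* if $X_i(\tau)>0$. A *relation* is a family of functions $g_i:\Theta_i\to\mathbb R$ that vanish outside the live types and satisfy

$$\sum_{i\in N}g_i(\theta_i)\,x_i(\theta)=0\qquad\text{for all }\theta\in\Theta.\tag{2}$$

The rule $x$ is *nondegenerate* if its only relation is $g=0$.

**Proposition 4.1.** *Suppose Assumption 2.1 holds. Let $x$ be monotone and nondegenerate, with $x(\theta)=d(r(\theta))$ for some $r:\Theta\to\mathbb R^n$. Then there is $\lambda:\Theta\to\mathbb R$ such that the prices $r(\theta)+\lambda(\theta)\mathbf 1$ are feasible in DecLin and have value $W(x)$.*

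The markup $\lambda$ may be negative. It is found by solving one positive definite linear system, with one unknown per live type. To attain $OPT(Cent)$, it remains to show that $x^\star$ is nondegenerate.

### 4.2 Main Theorem

**Definition 4.2 (RIOM).** An *active box* is a product $B=\prod_iB_i\subseteq\Theta$ with every $|B_i|\ge3$ and with $Q(\theta)=N$ for all $\theta\in B$.

A profile is *reachable* from $B$ if it ends a sequence $\theta^{(0)},\dots,\theta^{(K)}$ such that $\theta^{(0)}\in B$ and, for each $k\ge1$, we have $Q(\theta^{(k)})\subseteq Q(\theta^{(k-1)})$ and at most one member of $Q(\theta^{(k)})$ has different costs in $\theta^{(k-1)}$ and $\theta^{(k)}$.

The market is *RIOM* if it has an active box $B$ with the following property. For every $i$ and every type $\tau>\max B_i$ that is live under $x^\star$, some profile $\theta$ reachable from $B$ has $\theta_i=\tau$ and $i\in Q(\theta)$.

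SW's Definitions G.3 and G.4 also require each $B_i$ to consist of consecutive types. Every market that is RIOM in their sense is therefore RIOM in ours.

**Theorem 4.1 (SW's Theorem G.1).** *Suppose Assumption 2.1 holds, as it does for affine and Hotelling demand. If the market is RIOM, then $OPT(DecLin)=OPT(Cent)$, and this value is attained by prices of the form $v(\theta)+\lambda(\theta)\mathbf 1$.*

The two parts of RIOM play separate roles. The box forces a relation to vanish on some types of every supplier, and reachability spreads these zeros to the higher types.

### 4.3 Hotelling and General Affine Demand

Under Hotelling demand, reachability can be replaced by a bound on the spacing of virtual costs. Let $c^*=\min_i(\ell_{i+1}-\ell_i)$.

**Theorem 4.2.** *Under Hotelling demand, suppose that there is an active box and that consecutive virtual costs of each supplier differ by less than $\delta c^*$. Then the conclusion of Theorem 4.1 holds. In particular, it holds under the hypotheses of SW's Theorem 4.1:*

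1. *some profile $\theta^\circ$ satisfies $|v_{i+1}(\theta^\circ_{i+1})-v_i(\theta^\circ_i)|\le\delta(\ell_{i+1}-\ell_i)/4$ for all $i<n$;*
2. *every supplier has at least three types, and its consecutive virtual costs differ by at most $\delta c^*/8$.*

For affine demand without RIOM, equality of values must be distinguished from attainment.

**Theorem 4.3.** *Under affine demand, suppose that every supplier has at least three types.*

*(a) $OPT(DecLin)=OPT(Cent)$, where the left side is a supremum.*

*(b) If the suppliers' three highest types form an active box, the supremum is attained.*

SW's Theorem 4.2 also assumes at least three types per supplier, and adds three hypotheses:

1. $D^{-1}$ is strictly diagonally dominant, with nonpositive off-diagonal entries;
2. for some profile $\theta^\circ$ and number $d^*$, everyone is active whenever $\|v(\theta)-v(\theta^\circ)\|_\infty\le d^*$;
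3. consecutive virtual costs differ by at most $d^*/2$.

Part (a) gives its stated equality without these hypotheses. SW derive that theorem through their Lemma G.6, whose proof places the highest cost profile in the box. This is the case covered by part (b), and it applies when $\theta^\circ$ is the highest profile. For an arbitrary $\theta^\circ$, attainment can fail.

**Example 4.1.** There is a three-supplier market that satisfies all hypotheses of SW's Theorem 4.2, and has everyone active at the highest cost profile, in which no linear prices attain $OPT(Cent)$. See Appendix F.

Thus SW's Lemma G.6 needs an additional hypothesis, and so does their Theorem 4.2 if it is read as asserting attainment. Their Theorems G.1 and 4.1 are unaffected.

## 5 Conclusions

With fixed total demand, a common markup changes suppliers' payments without changing consumers' choices. This reduces the main theorem of SW to a linear independence statement, whose core is a fact about quadratic polynomials. The argument relies on unrestricted prices and interim participation constraints. It does not address elastic demand or ex-post participation.

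# Main Appendix

## A Proof of Proposition 3.1

For (a) and (b), fix a supplier and drop its index. Write $X^k=X(\theta^k)$, $u^k=T(\theta^k)-\theta^kX^k$ and $R^k=\sum_{l>k}(\theta^l-\theta^{l-1})X^l$. Then (1) says that $u=R$.

(a) Feasibility gives $u^m\ge0$ and $u^k\ge u^{k+1}+(\theta^{k+1}-\theta^k)X^{k+1}$, so $u\ge R$. Exchanging the order of summation gives

$$\sum_kf(\theta^k)R^k=\sum_{l\ge2}F(\theta^{l-1})(\theta^l-\theta^{l-1})X^l=\mathbb E[(v(\theta)-\theta)X(\theta)].$$

Hence $\mathbb E[t]\ge\mathbb E[vx]$, with equality exactly when $u=R$. Now sum over suppliers.

(b) Participation holds because $R\ge0$. By reporting $\theta^l$, type $\theta^k$ loses $R^k-R^l-(\theta^l-\theta^k)X^l$. This equals

$$\sum_{k<h\le l}(\theta^h-\theta^{h-1})(X^h-X^l)\ \text{ if }l>k,\qquad \sum_{l<h\le k}(\theta^h-\theta^{h-1})(X^l-X^h)\ \text{ if }l<k.$$

Both sums are nonnegative by monotonicity.

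(c) Adding the inequalities that express the optimality of $d(p)$ and $d(\hat p)$ gives $(p-\hat p)'(d(p)-d(\hat p))\le0$. So $d_i$ is nonincreasing in $p_i$, and $x_i^\star$ is nonincreasing in $\theta_i$. The rule $x^\star$ maximizes the integrand of $W$ at every profile. By (a) and (b), it is optimal when paired with the transfers $t_i(\theta)=T_i(\theta_i)$ defined by (1). $\square$

## B Proof of Proposition 4.1

For each pair $a=(i,\tau)$ with $\tau$ live, let

$$\phi_a(\theta)=\mathbb I\{\theta_i=\tau\}\,x_i(\theta).$$

Nondegeneracy says exactly that these functions are linearly independent. Every profile has positive probability, so this is equivalent to invertibility of the Gram matrix $G_{ab}=\mathbb E[\phi_a\phi_b]$.

For any $\lambda$, the prices $r+\lambda\mathbf 1$ induce $x$. Let $\widehat T_i(\tau)$ denote the right side of (1). These prices satisfy (1) at the live pair $a=(i,\tau)$ if and only if

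$$\mathbb E[\lambda\phi_a]=h_a,\qquad\text{where } h_a=f_i(\tau)\widehat T_i(\tau)-\mathbb E[r_i\phi_a].$$

The choice $\lambda=\sum_b(G^{-1}h)_b\,\phi_b$ solves all these equations. At a type that is not live, the supplier is paid nothing, and $\widehat T_i(\tau)=0$ by monotonicity. So (1) holds at every type, and Proposition 3.1 gives feasibility and the value $W(x)$. $\square$

## C Proof of Theorem 4.1

### C.1 Preliminary Lemma

**Lemma C.1.** *Let $L$ be a share map. For each $i$, let $V_i\subset\mathbb R$ have at least three elements, and let $g_i:V_i\to\mathbb R$. If*

$$P(w)=\sum_ig_i(w_i)L_i(w)$$

*vanishes on $\prod_iV_i$, then every $g_i$ is zero.*

*Proof.* Fix $i$. The affine function $L_i$ is not constant, because $L$ is onto $H$. Its linear coefficients sum to zero, so some $w_j$ with $j\ne i$ has a nonzero coefficient. For any fixed $w_{-i}$ in the grid,

$$g_i(w_i)L_i(w)=-\sum_{k\ne i}g_k(w_k)L_k(w)$$

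is an affine function of $w_i\in V_i$. Moving $w_j$ to another point of $V_j$ adds a constant $\kappa\ne0$ to $L_i$. Subtracting the two resulting identities shows that $\kappa g_i$ is affine on $V_i$. We may therefore extend every $g_i$ to an affine function on $\mathbb R$.

Now $P$ is a polynomial of degree at most two. A quadratic with three roots is zero, and applying this one coordinate at a time gives $P=0$ on $\mathbb R^n$. Choose $w\in\mathbb R^n$ such that $L(w)$ is the $i$th unit vector. Then

$$0=P(w+s\mathbf 1)=g_i(w_i+s)\qquad\text{for every }s\in\mathbb R.\qquad\square$$

### C.2 Proof of the Theorem

By Propositions 3.1(c) and 4.1, it suffices to show that every relation $g$ for $x^\star$ is zero. Let $B$ be the box in Definition 4.2.

**Step 1: Types in the box.** On $B$ we have $x^\star(\theta)=L(v(\theta))$. Since $v_i$ is injective, we can regard $g_i$ as a function of the virtual cost. Lemma C.1 with $V_i=v_i(B_i)$ gives $g_i=0$ on $B_i$.

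**Step 2: Types $\tau\le\max B_i$.** Take a profile in $B$ with $\theta_i=\max B_i$ and lower $\theta_i$ to $\tau$. Supplier $i$ stays active by Proposition 3.1(c). All other terms of (2) vanish by Step 1, so $g_i(\tau)=0$.

**Step 3: Live types $\tau>\max B_i$.** Take a sequence as in Definition 4.2 that ends with $i$ active at type $\tau$. We claim that $g_j(\theta_j^{(k)})=0$ for every $j\in Q(\theta^{(k)})$. Step 1 gives this for $k=0$. If it holds for $k-1$, then at most one term of (2) at $\theta^{(k)}$ can be nonzero. The terms sum to zero, so all vanish, which proves the claim for $k$. At $k=K$ we obtain $g_i(\tau)=0$.

On all remaining types, $g$ vanishes by definition. $\square$

## D Proof of Theorem 4.2

As before, it suffices to show that every relation $g$ for $x^\star$ is zero. By Step 1 above, each $g_j$ vanishes on $B_j$. Suppose $g\ne0$. Among all pairs $(i,\tau)$ with $g_i(\tau)\ne0$, choose one that minimizes $v_i(\tau)$. This type is live, so $i$ is active at some profile $\theta$ with $\theta_i=\tau$.

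Consider a rival $j$ with $g_j(\theta_j)\ne0$. Since $g_j$ also has zeros, there are adjacent types $\sigma,\sigma'\in\Theta_j$ with $g_j(\sigma)=0\ne g_j(\sigma')$. The spacing bound and minimality give

$$v_j(\sigma)>v_j(\sigma')-\delta c^*\ge v_i(\tau)-\delta|\ell_i-\ell_j|.$$

Replace $\theta_j$ by $\sigma$, and do the same for every such rival.

At the original prices $v(\theta)$, supplier $i$ served an interval of positive length containing $\ell_i$. These consumers still prefer $i$ to every unchanged rival. By the displayed inequality, those close enough to $\ell_i$ also prefer $i$ to every changed rival. So $i$ is still active, and its term is now the only nonzero term in (2). This is a contradiction.

Finally, assume SW's hypotheses, and let $B_i$ consist of three consecutive types that include $\theta_i^\circ$. On $B$, each virtual cost is within $\delta c^*/4$ of its value at $\theta^\circ$, so $|v_{i+1}-v_i|\le\frac34\delta(\ell_{i+1}-\ell_i)$. Summing gives $|v_i-v_j|<\delta|\ell_i-\ell_j|$ for $i\ne j$. Each supplier therefore serves the consumers near its location, and $B$ is an active box. $\square$

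## E Proof of Theorem 4.3

Part (b) follows from Theorem 4.1, since no type lies above the box.

For (a), let

$$L^\circ(w)=\tfrac1n\mathbf 1+\eta\big(\tfrac{\mathbf 1'w}{n}\mathbf 1-w\big),\qquad y(\theta)=L^\circ(v(\theta)),$$

with $\eta>0$ small enough that every $y_i(\theta)$ is positive. The rule $y$ is monotone. It is nondegenerate by Lemma C.1, because $L^\circ$ is a share map.

For $0<\varepsilon\le1$, the rule $x^\varepsilon=(1-\varepsilon)x^\star+\varepsilon y$ is monotone and makes every type live. The determinant of its Gram matrix from Appendix B is a polynomial in $\varepsilon$ that is nonzero at $\varepsilon=1$. Hence $x^\varepsilon$ is nondegenerate for all but finitely many $\varepsilon$. Moreover, $x^\varepsilon(\theta)=d(c-Dx^\varepsilon(\theta))$. Proposition 4.1 gives

$$OPT(DecLin)\ge W(x^\varepsilon)$$

for all sufficiently small $\varepsilon>0$. As $\varepsilon\to0$, the right side tends to $W(x^\star)=OPT(Cent)$. $\square$

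## F Example of Nonattainment under Linear Pricing

Take affine demand with $n=3$, $c=0$ and $D=5I$, and the following costs.

| Supplier | Range of $k$ | Cost $\theta_i^k$ | Probability | Highest cost |
|---|---|---|---|---|
| 1 | $1,\dots,7$ | $(k+1)/2$ | $1/7$ | $4$ |
| 2 | $1,\dots,7$ | $(2k+1)/3$ | $k/28$ | $5$ |
| 3 | $1,2,3$ | $(k+1)/2$ | $1/3$ | $2$ |

In each row, $v_i(\theta_i^k)=k$. Demand is $d_i(p)=(\mu-p_i)_+/5$, where $\mu$ makes the shares sum to one. Hence

$$i\text{ is active}\iff\sum_j(v_i-v_j)_+<5.\tag{3}$$

By (3), everyone is active when $v\in\{1,2,3\}^3$. So the hypotheses of SW's Theorem 4.2 hold, with $\theta^\circ$ the lowest profile and $d^*=2$.

At the highest profile $\bar\theta$ we have $v=(7,7,3)$ and $x^\star=(\frac1{15},\frac1{15},\frac{13}{15})$. By (3), this is the only profile at which supplier 1 is active with its highest type. The same is true of supplier 2.

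Suppose a feasible solution of *DecLin* has value $W(x^\star)$. By Proposition 3.1(a) and strict concavity, its allocation is $x^\star$ and its transfers satisfy (1). At the highest types of suppliers 1 and 2, Eq. (1) forces $p_1(\bar\theta)=4$ and $p_2(\bar\theta)=5$. But these suppliers have equal positive demands at $\bar\theta$, which requires $p_1(\bar\theta)=p_2(\bar\theta)$. So no linear prices attain $OPT(Cent)$. $\square$
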